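\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm,amsfonts}
\usepackage{dsfont}

\newcommand{\matr}[1]{{\boldsymbol{#1}}}
\renewcommand{\vec}[1]{{\boldsymbol{#1}}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\OO}{\mathcal{F}}
\newcommand{\eye}{\mathds{1}}

\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\begin{document}

\title{Monotonicity and the Cauchy--Schwarz Inequality Give Edge-Wise Error Bounds
for Kuramoto Networks and Lossless Power Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Phase-locked states of Kuramoto networks and lossless power grids can be studied through a
convex minimization problem for the edge flows. For connected networks with positive
couplings, Ba\v{c}i\'c \emph{et al.} showed that any approximate flow obeying the nodal
balance equations determines, on every edge, an explicit interval that contains the
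minimizer. We give a short, self-contained proof of their theorem, with the same hypotheses
and the same intervals. It consists of two inequalities: the arcsine has slope at least one,
and a positive semidefinite matrix obeys the Cauchy--Schwarz inequality. No Taylor
expansions, auxiliary optimization problems, or Lagrange multipliers are needed. We also
recover their sufficient condition and their necessary condition for a zero-winding locked
state whose phase differences stay within a threshold below $\pi/2$.
\end{abstract}

\maketitle

\section{Introduction}

Coupled oscillators with different natural frequencies can rotate in unison if their
interactions are strong enough. Deciding whether they can do so on a given network, and with
how large a phase difference on each edge, amounts to analyzing a system of trigonometric
equations~\cite{dorfler2014survey}.

The same system governs real power in a lossless transmission grid with fixed voltage
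magnitudes. In practice it is often replaced by its linearization, the DC approximation.
Since operating limits apply to individual lines, one would like to know how wrong the
approximation can be on each line, without solving the nonlinear equations.

Synchronization tests based on the linearized solution were developed in
Refs.~\cite{dorfler2013,jafarpour2019}. Hartmann \emph{et al.}~\cite{hartmann2024} described
the nonlinear flow as the minimizer of a convex function and bounded the DC error in norm.
Ba\v{c}i\'c \emph{et al.}~\cite{bacic2026} then obtained an interval for the error of any
feasible approximation on each edge. This is their Theorem~2, from which their conditions for
phase locking follow. Its proof combines two Taylor expansions into a quadratic inequality,
and then solves a constrained quadratic program for each edge by Lagrange multipliers. A
sequel on uncertain couplings follows the same route~\cite{bacic2026uncertain}. These are the
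two derivations of the intervals known to us; we have not seen the earlier
preprint~\cite{bacic2025}. Neupane and Cui~\cite{neupane2026} use strong monotonicity and the
Cauchy--Schwarz inequality for flows below the line capacities, but their estimates lead to
intervals twice as wide.

Here, we show that these two tools suffice for the full theorem of Ref.~\cite{bacic2026}, once
the Cauchy--Schwarz inequality is applied to a suitably shifted error. The ideas involved are
not new. Pairing a monotone edge law with flow conservation is the classical uniqueness
argument for nonlinear resistor networks~\cite{duffin1947,minty1960}. Enclosing an unknown
solution in a ball with a computable diameter goes back to the hypercircle method of Prager and
Synge~\cite{prager1947}. For unconstrained $L_2$-regularized learning problems, Okumura, Suzuki,
and Takeuchi~\cite[Sec.~4]{okumura2015} give bounds of the same algebraic form as those below.
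Our contribution is the short, direct proof for network flows, which invokes none of these
results. Sections~\ref{sec:model}--\ref{sec:convex} fix the setting and verify the standard
facts about it. The proof is in Sec.~\ref{sec:bounds}.

\section{Model and Notation}
\label{sec:model}

Let $(\VV,\EE)$ be a finite connected graph with a coupling $K_e>0$ on each edge, and put
$\matr K=\operatorname{diag}(K_e)$. Orient the edges arbitrarily. The column of the incidence
matrix $\matr E$ belonging to $e=(n,m)$ has the entry $+1$ in row $n$, the entry $-1$ in row
$m$, and zeros elsewhere. Given injections $\vec p$ with $\sum_n p_n=0$, a phase-locked state
is a solution of
\begin{align}
    \vec p=\matr E\matr K\sin(\matr E^\top\vec\theta).
    \label{eq:fixed}
\end{align}
For the Kuramoto model, $p_n$ is the natural frequency of oscillator $n$ minus the mean
frequency. For a power grid, it is the real power fed in at node $n$.

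Let $0\le\gamma<\pi/2$. We call a solution \emph{$\gamma$-cohesive with zero winding} if its
phases can be represented by real numbers such that $|\theta_n-\theta_m|\le\gamma$ on all
edges. This is the class of states with winding vector $\vec z=\vec 0$ considered in
Ref.~\cite{bacic2026}.

An edge vector $\vec f$ is \emph{feasible} if $\matr E\vec f=\vec p$. One example is the DC
flow $\vec f^{\rm DC}=\matr K\matr E^\top\matr L^+\vec p$, where $\matr L^+$ is the
Moore--Penrose pseudoinverse of the Laplacian $\matr L=\matr E\matr K\matr E^\top$.

\section{Linear algebra of cycle flows}
\label{sec:cycle}

Two feasible flows differ by a \emph{cycle flow}, that is, an element of $\ker\matr E$. The
bounds of Ref.~\cite{bacic2026} are expressed through the cycle projector
$\matr\Pi=\eye-\matr K\matr E^\top\matr L^+\matr E$, which enters only in the symmetric
combination
\begin{align}
    \matr A:=\matr\Pi\matr K=\matr K-\matr K\matr E^\top\matr L^+\matr E\matr K .
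\end{align}
The proof uses two properties of this matrix:
\begin{align}
    \matr A\matr K^{-1}\vec\zeta=\vec\zeta\quad\text{for all }\vec\zeta\in\ker\matr E,
    \qquad\qquad
    \matr A\succeq0 .
    \label{eq:A}
\end{align}
The first is read off from the definition. For the second, note that
$\matr E\matr A=(\eye-\matr L\matr L^+)\matr E\matr K=\matr 0$, because $\matr L$ and $\matr E$
have the same range. The columns of $\matr A$ are therefore cycle flows, and the first property
gives $\matr A=\matr A\matr K^{-1}\matr A\succeq0$.

If $e$ is a bridge, summing the equations $\matr E\vec\zeta=\vec0$ over the nodes on one side
of $e$ gives $\zeta_e=0$. In that case row $e$ of $\matr A$ is zero.

\section{Convex formulation and monotonicity}
\label{sec:convex}

Continue the arcsine to the whole real line by
\begin{align}
    h(x)=\arcsin(x-2k)+\pi k
    \qquad\text{for } 2k-1\le x\le 2k+1,\quad k\in\mathbb Z .
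\end{align}
Adjacent pieces agree at their common endpoint, and $h'\ge1$ inside each piece. Thus $h(x)-x$
is nondecreasing on $\mathbb R$, which is to say that
\begin{align}
    (a-b)^2\le(a-b)\bigl(h(a)-h(b)\bigr)\qquad\text{for all }a,b\in\mathbb R .
    \label{eq:slope}
\end{align}

The objective function of Ref.~\cite{bacic2026} and its gradient $\vec g$ are
\begin{align}
    \OO(\vec f)=\sum_{e\in\EE}K_e\left(1+\int_0^{f_e/K_e}h(x)\,dx\right),
    \qquad
    g_e(\vec f)=h(f_e/K_e).
    \label{eq:objective}
\end{align}
That reference writes the summands in integrated form, as
$u\arcsin(u/K_e)+\sqrt{K_e^2-u^2}+\pi k(f_e-kK_e)$ with $u=f_e-2kK_e\in[-K_e,K_e)$.

Since $h$ is continuous and satisfies Eq.~\eqref{eq:slope}, the function $\OO$ is continuously
differentiable, is strictly convex, and grows at least quadratically. So it has exactly one
minimizer $\vec f^*$ among the feasible flows. This is the only feasible flow at which the
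derivative of $\OO$ vanishes along every cycle flow,
\begin{align}
    \vec g(\vec f^*)^\top\vec\zeta=0\qquad\text{for all }\vec\zeta\in\ker\matr E .
    \label{eq:stationary}
\end{align}

\section{Edge-wise error bounds}
\label{sec:bounds}

Fix any feasible flow $\vec f^\circ$, and write
\begin{align}
    \vec\xi=\vec f^\circ-\vec f^*\in\ker\matr E,
    \qquad
    \vec g^\circ=\vec g(\vec f^\circ).
\end{align}
Neither $\vec f^\circ$ nor $\vec f^*$ is assumed to satisfy $|f_e|\le K_e$. We begin with a
direct proof of the quadratic inequality that Ref.~\cite{bacic2026} obtains from Taylor's
theorem.

\begin{lem}[Quadratic inequality]
\label{lem:quadratic}
For every feasible $\vec f^\circ$, the error obeys
$\vec\xi^\top\matr K^{-1}\vec\xi\le\vec\xi^\top\vec g^\circ$.
\end{lem}

\begin{proof}
Put $a=f^\circ_e/K_e$ and $b=f^*_e/K_e$ in Eq.~\eqref{eq:slope}, multiply by $K_e$, and sum over
the edges. This gives
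$\vec\xi^\top\matr K^{-1}\vec\xi\le\vec\xi^\top\vec g^\circ-\vec\xi^\top\vec g(\vec f^*)$, and
the last term is zero by Eq.~\eqref{eq:stationary}.
\end{proof}

\begin{thm}[Edge-wise bounds of Ba\v{c}i\'c \emph{et al.}]
\label{thm:main}
On a connected network with positive couplings, let $\vec f^*$ minimize $\OO$ subject to
$\matr E\vec f=\vec p$, and let $\vec f^\circ$ be any flow with $\matr E\vec f^\circ=\vec p$.
Then the error $\vec\xi=\vec f^\circ-\vec f^*$ satisfies $|\xi_e-\kappa_e|\le\chi_e$ on every
edge $e$, where
\begin{align}
    \vec\kappa=\tfrac12\matr A\vec g^\circ,
    \qquad
    \chi_e=\tfrac12\sqrt{A_{ee}\;\vec g^{\circ\top}\matr A\vec g^\circ}.
    \label{eq:kappa-chi}
\end{align}
\end{thm}

\begin{proof}
Let $\vec y=\matr K^{-1}\vec\xi-\tfrac12\vec g^\circ$. By Eq.~\eqref{eq:A} we have
$\matr A\matr K^{-1}\vec\xi=\vec\xi$. Hence $\matr A\vec y=\vec\xi-\vec\kappa$ and, by
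Lemma~\ref{lem:quadratic},
\begin{align}
    \vec y^\top\matr A\vec y
    =\vec\xi^\top\matr K^{-1}\vec\xi-\vec\xi^\top\vec g^\circ
     +\tfrac14\vec g^{\circ\top}\matr A\vec g^\circ
    \le\tfrac14\vec g^{\circ\top}\matr A\vec g^\circ .
    \label{eq:square}
\end{align}
The Cauchy--Schwarz inequality for $\matr A\succeq0$, applied to $\vec y$ and the standard basis
vector $\vec w_e$, now gives
\begin{equation*}
    (\xi_e-\kappa_e)^2=(\vec w_e^\top\matr A\vec y)^2
    \le A_{ee}\;\vec y^\top\matr A\vec y\le\chi_e^2 . \qedhere
\end{equation*}
\end{proof}

Since $\matr A=\matr\Pi\matr K$ and $A_{ee}=K_e\Pi_{ee}$, the quantities
\eqref{eq:kappa-chi} are exactly those of Ref.~\cite[Theorem~2]{bacic2026}. On a bridge, row $e$
of $\matr A$ is zero, so the same formulas return the values $\kappa_e=\chi_e=0$ that are
stated separately there.

The original argument parametrizes the feasible set by a cycle basis, bounds the Hessian of
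$\OO$, and expands to second order about both $\vec f^*$ and $\vec f^\circ$.
Lemma~\ref{lem:quadratic} replaces this by a sum of scalar inequalities, which remain valid
across the points $f_e=(2k+1)K_e$ where the Hessian diverges. The original argument then
minimizes a quadratic function over the cycle flows with a prescribed value on $e$. It
eliminates one multiplier per node and one for the edge, and substitutes the result back. This
whole calculation is replaced by Eq.~\eqref{eq:square} and the line after it. As nothing is
divided by $\Pi_{ee}$, the estimate treats all edges alike.

The proof also explains the form of the bounds. In the norm
$\|\vec\zeta\|_K^2=\vec\zeta^\top\matr K^{-1}\vec\zeta$, the identity
$\matr A=\matr A\matr K^{-1}\matr A$ turns Eq.~\eqref{eq:square} into
\begin{align}
    \|\vec\xi-\vec\kappa\|_K\le\|\vec\kappa\|_K .
    \label{eq:ball}
\end{align}
The error thus lies in the ball of cycle flows that has the segment from $\vec0$ to
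$\matr A\vec g^\circ$ as a diameter. The interval $[\kappa_e-\chi_e,\kappa_e+\chi_e]$ is the
range of the coordinate $\zeta_e$ on this ball; for $A_{ee}>0$ its ends are reached at
$\vec\kappa\pm(\chi_e/A_{ee})\matr A\vec w_e$. The triangle inequality in Eq.~\eqref{eq:ball}
gives the global bound $\|\vec\xi\|_K\le\|\matr A\vec g^\circ\|_K$ of
Ref.~\cite[Corollary~1]{bacic2026}. Passing from that larger ball to single edges, as in
Ref.~\cite{neupane2026}, gives only $|\xi_e|\le2\chi_e$.

Finally, Lemma~\ref{lem:quadratic} stays true if $\matr K$ is replaced on its left-hand side by
a diagonal matrix $\overline{\matr K}\succeq\matr K$. The proof of Theorem~\ref{thm:main}
therefore also works with $\matr A$ and $\vec y$ built from $\overline{\matr K}$, and with
$\vec g^\circ$ unchanged. This yields Eq.~(20) of Ref.~\cite{bacic2026uncertain}, the key
estimate for uncertain couplings, without the quadratic program used there.

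\section{Conditions for phase cohesiveness}
\label{sec:conditions}

For completeness, we deduce the two tests for phase locking. The choice
$\vec f^\circ=\vec f^{\rm DC}$ gives Corollaries~2 and~3 of Ref.~\cite{bacic2026}. Both rest on
the following consequence of Theorem~\ref{thm:main} and the triangle inequality:
\begin{align}
    |f^\circ_e-\kappa_e|-\chi_e\;\le\;|f^*_e|\;\le\;|f^\circ_e-\kappa_e|+\chi_e .
    \label{eq:two-sided}
\end{align}

\begin{cor}[Sufficient condition]
\label{cor:sufficient}
Let $\vec f^\circ$ be feasible and $0\le\gamma<\pi/2$. Suppose that
$|f^\circ_e-\kappa_e|+\chi_e\le K_e\sin\gamma$ on all edges. Then Eq.~\eqref{eq:fixed} has a
solution that is $\gamma$-cohesive with zero winding.
\end{cor}

\begin{proof}
By Eq.~\eqref{eq:stationary}, the vector $\vec g(\vec f^*)$ is orthogonal to $\ker\matr E$, so it
equals $\matr E^\top\vec\theta$ for some real vector $\vec\theta$. By Eq.~\eqref{eq:two-sided},
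$|f^*_e|\le K_e\sin\gamma$. Hence
$\theta_n-\theta_m=\arcsin(f^*_e/K_e)\in[-\gamma,\gamma]$ on each edge $e=(n,m)$. It follows that
$\matr E\matr K\sin(\matr E^\top\vec\theta)=\matr E\vec f^*=\vec p$.
\end{proof}

\begin{cor}[Necessary condition]
Let $\vec f^\circ$ be feasible and $0\le\gamma<\pi/2$. Suppose that Eq.~\eqref{eq:fixed} has a
solution that is $\gamma$-cohesive with zero winding. Then
$|f^\circ_e-\kappa_e|-\chi_e\le K_e\sin\gamma$ on all edges.
\end{cor}

\begin{proof}
Choose real phases for this solution with $|\theta_n-\theta_m|\le\gamma$ on all edges. The flow
$\vec f=\matr K\sin(\matr E^\top\vec\theta)$ is feasible, and
$\vec g(\vec f)=\matr E^\top\vec\theta$ is orthogonal to $\ker\matr E$. Therefore
$\vec f=\vec f^*$, so $|f^*_e|\le K_e\sin\gamma$, and Eq.~\eqref{eq:two-sided} gives the claim.
\end{proof}

\section{Numerical example}

A triangle illustrates the bounds by hand. Take the edges $(1,2)$, $(2,3)$, $(1,3)$ with unit
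couplings, and the injections $\vec p=(P,0,-P)^\top$ with $P=(1+\sqrt3)/2$. The exact phase
differences are $(\pi/6,\pi/6,\pi/3)$, so
\begin{align}
    \vec f^*=\tfrac12\,(1,1,\sqrt3)^\top,
    \qquad
    \vec f^{\rm DC}=\tfrac P3\,(1,1,2)^\top .
\end{align}
The cycle flows are the multiples of $\vec c=(1,1,-1)^\top$, and
$\matr A=\vec c\,\vec c^\top/3$. For $\vec f^\circ=\vec f^{\rm DC}$, the phase mismatch around the
cycle is $\sigma=\vec c^\top\vec g^\circ=2\arcsin(P/3)-\arcsin(2P/3)\approx-0.199$. Thus
$\vec\kappa=\sigma\vec c/6$ and $\chi_e=|\sigma|/6$. On the edge $(1,3)$,
Theorem~\ref{thm:main} places the error in $[0,|\sigma|/3]\approx[0,0.066]$. Its true value is
$(2-\sqrt3)/6\approx0.045$.

\section{Conclusion}

The edge-wise error bounds of Ref.~\cite{bacic2026}, for any feasible approximation on a
connected network with positive couplings, follow from two elementary inequalities. The slope
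bound for the continued arcsine confines the error to a ball of cycle flows, and the
Cauchy--Schwarz inequality gives the extent of that ball on each edge. The sufficient condition
and the necessary condition for cohesive states with zero winding then follow from the
stationarity of the minimizer.

\end{document}
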